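# How Many Classes Fit in a Representation? Representation Dimension in Few-Shot Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner that classifies from a few examples first maps its inputs to a representation of some dimension $R$. We ask how many new classes such a representation can tell apart, when the class means are Gaussian with an arbitrary covariance and the representation is an arbitrary measurable map.

Among linear representations, keeping the top $R$ eigenvectors is optimal up to constants. We show that it is far from optimal in general. A nonlinear representation read by a linear head can spend a fraction of a dimension on each of many eigenvectors. With a flat spectrum at a large signal-to-noise ratio $\lambda$, the logarithm of the number of classes rises from order $R\log\lambda$ to at least order $R\lambda/\log R$.

We prove a converse for every representation and every linear head. It shows that a water-filling formula gives the correct dependence on the spectrum, up to a logarithm and polynomial losses in $R$. We also characterize one-shot nearest-neighbor classification, which can exploit only one dimension's worth of this gain.

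## 1 Introduction

Meta-learning uses earlier tasks to build a representation in which a new task can be learned from little data [Baxter, 2000]. Much of its theory concerns linear regression with task vectors in a low-dimensional subspace [Kong et al., 2020, Du et al., 2020, Tripuraneni et al., 2020]. The representation is then a projection onto the leading eigenvectors of the task covariance.

[Anonymous, 2021] questions this truncation step. It shows that a full-dimensional representation with weighted directions can do equally well. [Sun et al., 2021] optimizes the weights, and [Njaradi et al., 2026] studies the best size of a linear representation. The first of these papers also runs a classification experiment based on the covariance of the class means. It notes that its theory does not cover clustered data, and closes by asking about the role of representation dimension in classification.

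The natural model for that experiment has Gaussian class means and Gaussian noise [Ioffe, 2006]. The effect of the number of shots on prototype classifiers is studied in [Cao et al., 2020]. Without a dimension constraint, the number of identifiable classes is governed by mutual information [Willems et al., 2003]. Packing arguments count classes of a given angular spread in a given embedding [Razeghi, 2026]. Sign-rank and retrieval results bound the dimension needed to realize a prescribed matrix of labels [Hatami et al., 2023, Bindua et al., 2026, Bangachev et al., 2026].

These results do not determine what the best nonlinear representation can do for noisy classes. Packing arguments fail because a nonlinear map can shrink a class to a point. Mutual information does not see the dimension, because one real coordinate can encode the whole input. The constraint comes from the head, which has to read the representation linearly.

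We therefore ask the following. Given $R$ dimensions and a linear head, how many new classes can be learned? Should the representation still discard all but $R$ eigenvectors?

**Contributions:**

We identify the governing quantity as a fractional relaxation of eigenvalue truncation. A representation can assign a share $r_i\in[0,1]$ of a dimension to the $i$-th eigenvector, subject to $\sum_i r_i\le R$. Thus keeping many directions with small weights can beat truncation even when the output dimension is fixed. This is a provable counterpart, for dense Gaussian features, of the superposition of sparse features observed in [Elhage et al., 2022].

Section 3 contains the main theorems. Subsection 3.1 constructs the representation. Subsection 3.2 bounds all representations, with no explicit dependence on the input dimension. We know of no earlier bound of this kind. Subsections 3.3 and 3.4 characterize nearest-neighbor heads and linear representations. Section 4 compares the results on two spectra. Complete proofs are in the supplementary material.

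## 2 Problem formulation

Logarithms are natural, $\log_+=\max\{0,\log\}$, and $c,C$ denote positive universal constants.

**Definition 2.1 *Task distribution.*** A $K$-way, $t$-shot task has independent class means $\beta_1,\dots,\beta_K\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$. A sample of class $k$ is drawn from $\mathcal N(\beta_k,I)$. The support set holds $t\ge1$ samples of each class. The query $x$ is a fresh sample of a uniformly random class $J$.

After a rotation, $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. We put $\lambda_i=0$ for $i>d$. We take $\Sigma$ to be known, which corresponds to abundant meta-training data.

**Definition 2.2 *Representation and head.*** A representation is a Borel map $\varphi:\mathbb R^d\to\mathbb R^R$, fixed before the task is drawn. A linear head is any measurable, possibly randomized, rule that turns the support set into affine scores $f_1,\dots,f_K:\mathbb R^R\to\mathbb R$. The query is classified correctly if $f_J(\varphi(x))>f_k(\varphi(x))$ for all $k\ne J$.

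Our upper bounds allow the head to inspect the raw support set. Our constructions use only its image under $\varphi$.

**Definition 2.3 *Capacity.*** $\mathrm{Cap}(R)$ is the supremum of $\log K$ over all $K$ for which some representation and linear head have accuracy at least $3/4$. We define $\mathrm{Cap}_{\rm lin}(R)$ in the same way with $\varphi$ linear. For $t=1$, we define $\mathrm{Cap}_{\rm nn}(R)$ with $\varphi$ arbitrary and with the nearest-neighbor rule in an arbitrary norm on $\mathbb R^R$. Ties count as errors.

Given the support set, a query of class $k$ has law $\mathcal N(m_k,V)$, where
$$m_k=t\Sigma(I+t\Sigma)^{-1}\bar x_k,\qquad V=I+\Sigma(I+t\Sigma)^{-1},$$
and $\bar x_k$ is the support mean of the class. Put $\theta_k=V^{-1/2}m_k$. The $\theta_k$ are independent with law $\mathcal N(0,S)$, where $S=\mathrm{diag}(s_i)$, and
$$V^{-1/2}x=\theta_J+z,\qquad s_i=\frac{t\lambda_i^2}{1+(t+1)\lambda_i}.\tag{2.1}$$
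Here $z\sim\mathcal N(0,I)$ is independent of $J$ and the support set. The $s_i$ are nonincreasing and $s_i\le\lambda_i$. If $\lambda_i\ge1$, then $s_i\ge\lambda_i/3$.

**Definition 2.4 *Truncated and fractional spectrum.*** Let
$$I_R=\sum_{i\le R}\log(1+s_i),\qquad W(r)=\max\Big\{\sum_i\log(1+r_is_i):\ 0\le r_i\le1,\ \sum_ir_i\le r\Big\}.$$

Restricting each $r_i$ to $\{0,1\}$ turns $W(R)$ into $I_R$. A closely related water-filling formula describes Gaussian key agreement with limited communication [Watanabe and Oohama, 2011, Liu et al., 2016]. Here dimensions take the place of communicated bits.

The function $W$ is concave and nondecreasing with $W(0)=0$. Hence it is subadditive, and $W(\kappa r)\le\kappa W(r)$ for $\kappa\ge1$.

Our representation is given in Algorithm 1.

> **Algorithm 1** Representation by winners and shortlists
>
> **Input:** dimension $R\ge500$ and block size $p\ge1$. Set $m=\lfloor R/500\rfloor$, $\tau=\log R$ and $\sigma^2=48\tau(p+\tau)$.
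>
> 1. Split the first $\min\{mp,d\}$ coordinates into at most $m$ blocks of size at most $p$.
> 2. For each block $b$, draw an independent unit-intensity Poisson process on $\mathbb R^{|b|}\times(0,\infty)$. Give all points distinct integer labels.
> 3. Let $g_x$ be the density of $\mathcal N(x_b,\sigma^2I)$. The *cost* of a point $(u,T)$ for the input $x$ is $T/g_x(u)$. The *winner* of the block is its cheapest point. Its *shortlist* consists of the points that cost at most $e^2$ times as much as the winner.
> 4. Let $\pi_x(\xi)=\prod_a(\xi-a)^2$, where $a$ ranges over the labels in all shortlists of $x$. If there are more than $100m$ such labels, set $\pi_x\equiv1$.
> 5. Let $\varphi(x)$ consist of the coefficients of $\pi_x$ and the power sums $\sum_{a\text{ winner of }x}a^q$ for $0\le q\le200m$.
>
> **Head:** a class with first support sample $x'$ has score $-\sum_{a\text{ winner of }x}\pi_{x'}(a)$.

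The dimension used is $400m+2\le R$. The score is a fixed bilinear form in $\varphi(x)$ and $\varphi(x')$.

We compare the following cases.

1. (Theorems 3.1 and 3.2) With a linear head, the capacity is governed by $W$.
2. (Theorem 3.5) With a nearest-neighbor head, it is governed by $I_R+W(1)$.
3. (Theorem 3.6) With a linear representation, it is governed by $I_R$.

## 3 Main theorems

### 3.1 Nonlinear representation with a linear head

**Theorem 3.1** *For every $\Sigma$, $t$, $R\ge500$ and $p\ge1$, some realization of Algorithm 1 gives*
$$\mathrm{Cap}(R)\ge\frac12\sum_{i\le mp}\log\Big(1+\frac{\lambda_i}{2\sigma^2}\Big)-m-2.\tag{3.1}$$
*Using the better of Algorithm 1 and eigenvalue truncation gives*
$$\mathrm{Cap}(R)\ge\frac{c\,W(R)}{\log^2R}-2.$$

The sum in (3.1) can involve many more than $R$ eigenvalues. Each block costs a constant number of dimensions, whatever its size.

We sketch the proof. Noise can change the winner of a block, but it rarely moves the winner off the shortlist. The shortlist has constant expected length. The score is zero exactly when every winner of the query is shortlisted, and this is very unlikely for a wrong class.

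The choice of winners is the Poisson functional representation of [Li and El Gamal, 2018]; see also [Li and Anantharam, 2021]. Power sums are a standard sketch of a set [Dodis et al., 2008]. Testing containment with a squared polynomial is the classical proof that cyclic polytopes are neighborly [Gale, 1963].

### 3.2 A bound for every representation

**Theorem 3.2** *For every $\Sigma$, $t$ and $R\ge1$,*
$$\mathrm{Cap}(R)\le C\,G\log(2G),\qquad G=W(R^4)+R^4.$$

The theorem assumes nothing about the continuity, margin or numerical precision of the representation.

**Remark 3.1** We compare Theorems 3.1 and 3.2. Since $W(R^4)\le R^3W(R)$, for each fixed $R\ge500$ they determine the capacity up to a factor $O(\log W(R))$ as $W(R)\to\infty$. This is uniform over spectra, numbers of shots and input dimensions.

Before sketching the proof, we quote two lemmas.

**Lemma 3.3** ([Bárány, 1982], first selection lemma) *For every finitely supported probability measure on $\mathbb R^R$, some point lies in the convex hull of $R+1$ independent draws with probability at least $(R+1)^{-(R+1)}$.*

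This is the limiting form of the statement for large multisets.

**Lemma 3.4** ([Nelson, 1973], hypercontractivity) *Let $A,B$ be jointly Gaussian vectors whose canonical correlations are at most $\rho$. For nonnegative $f,g$, we have $\mathbb E f(A)g(B)\le\|f(A)\|_{1+\rho}\|g(B)\|_{1+\rho}$.*

The decision regions of a linear head are disjoint and convex. So any point in the convex hull of correctly classified samples identifies their class. We choose such a point so that it has little entropy once all but one group of the samples are known. Hypercontractivity then bounds its total entropy, and therefore $\log K$.

We select the point one coordinate at a time, an idea used for private center points in [Beimel et al., 2019]. The use of noise stability is in the spirit of lower bounds for locality-sensitive hashing [O'Donnell et al., 2014].

### 3.3 Nearest-neighbor head

With one shot, Euclidean prototype classifiers [Snell et al., 2017] are nearest-neighbor rules. So is cosine matching, after normalizing the representation.

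**Theorem 3.5** *For $t=1$ and every $\Sigma$ and $R\ge1$,*
$$c\big(I_R+W(1)\big)-CR\ \le\ \mathrm{Cap}_{\rm nn}(R)\ \le\ C\big(I_R+W(1)+R\big).$$

**Remark 3.2** Algorithm 1 also uses one shot and compares two embedded points. Its advantage comes from comparing them by a bilinear form instead of a distance.

For the upper bound, we blur the embedded query at a scale set by its neighborhood radius. A volume argument limits the information lost, and hypercontractivity limits the information that remains.

### 3.4 Linear representation

The baseline follows from a standard channel-coding calculation, which we include for comparison.

**Theorem 3.6** *For every $\Sigma$, $t$ and $R\ge1$,*
$$\tfrac14I_R-2\le\mathrm{Cap}_{\rm lin}(R)\le\tfrac23I_R+1.$$
*Projection onto the top $R$ eigenvectors attains the lower bound.*

## 4 Examples

First let $\Sigma=\lambda I$, with $R\ge500$, $\lambda\ge C\log^2R$ and $d\ge R\lambda$. Then $W(r)\le r\lambda$, and $W(1)$ is of order $\lambda$. The block size $p=\lfloor\lambda/(192\log R)\rfloor$ gives $2\sigma^2\le\lambda$ in (3.1). The theorems yield the following capacities.

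| Representation and head | Capacity |
|---|---|
| Linear representation, linear head | $\Theta(R\log\lambda)$ |
| Any representation, one-shot nearest neighbor | $\Theta(R\log\lambda+\lambda)$ |
| Any representation, linear head | between $cR\lambda/\log R$ and $CR^4\lambda\log(R\lambda)$ |

For instance, take $K=\lceil e^{A\lambda}\rceil$ with $A$ a large constant, and let $\lambda\to\infty$. With a linear head, a dimension depending only on $A$ suffices. Every linear representation, and every one-shot nearest-neighbor method, needs dimension $\Omega(\log K/\log\log K)$.

Next let $\lambda_i=\lambda i^{-\gamma}$ with $\gamma>0$ fixed. Put $N=(R\lambda)^{1/(1+\gamma)}$ and suppose $R\le N\le d$. Then $W(R)$ is of order $N$. For the lower bound, take $r_i=R/N$ for $i\le N$. For the upper bound, take $\nu=N/R$ in (A.1) below. So for fixed $R\ge500$ the capacity is $\lambda^{1/(1+\gamma)}$ up to a logarithmic factor, whereas truncation reaches only order $\log\lambda$.

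## 5 Conclusion and discussion

In few-shot classification, representation dimension acts as a budget that can be divided among many eigenvectors. A nonlinear representation and a linear head can exploit this. Eigenvalue truncation cannot, and a one-shot distance-based head can do so only for one dimension's worth.

Several questions remain. First, we do not close the gap between $R$ and $R^4$. We conjecture that Theorem 3.1 is tight up to logarithmic factors. Second, the additive terms in Theorems 3.2 and 3.5 make them weak when all signals are small. Finally, Algorithm 1 is an existence result, with unbounded codebooks and high-precision coordinates. We do not know whether an efficiently trained network can obtain the same gain.

# Supplementary material

## A Preliminary lemmas

All our lower bounds use the same union bound. Suppose the true class fails with probability at most $1/12$, and each other class interferes with probability at most $\eta$. Then $K=\lfloor1+1/(6\eta)\rfloor$ classes give error at most $1/4$. So the capacity is at least $\log(1/\eta)-2$.

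**Lemma A.1** *Let $r>0$ and $W=W(r)$.*

*(a) $W\le I_R+rs_R$ for every $R$.*

*(b) $\sum_{i\le\lceil W\rceil}\log(1+2rs_i/W)\ge W/2$.*

*(c) If $r\ge1$ and $\nu=1+2W/r$, then $\sum_i\log_+(s_i/\nu)\le W$.*

*Proof.* For (a), use $r_i\le1$ in the first $R$ terms and $\log(1+r_is_i)\le r_is_R$ in the others.

For (b), the inequality $1+r_is_i\le(1+r_i\nu)\max\{1,s_i/\nu\}$ gives, for every $\nu>0$,
$$W\le r\nu+\sum_i\log_+(s_i/\nu).\tag{A.1}$$
Take $\nu=W/(2r)$, so that the sum in (A.1) is at least $W/2$. If all indices with $s_i>\nu$ are at most $\lceil W\rceil$, we are done. Otherwise each term in (b) is at least $\log2$, which also suffices.

For (c), suppose more than $r\nu$ indices have $s_i>\nu$. Giving weight $1/\nu$ to $\lfloor r\nu\rfloor\ge2W$ of them yields $W\ge2W\log2$, a contradiction. So it is feasible to give weight $1/\nu$ to all of them, and (c) follows. ∎

Let $P$ be the law of $(\theta,X)$, where $\theta\sim\mathcal N(0,S)$ and $X$ consists of $n$ independent draws from $\mathcal N(\theta,I)$. Let $Q$ be any law of a triple $(\theta,X,U)$. Extend $P$ by making $U$ independent of $(\theta,X)$, with law $Q_U$. We write
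$$D(A\mid B)=\mathbb E_Q\,\mathrm{KL}(Q_{A|B}\,\|\,P_{A|B}).$$
Entropies and mutual informations are under $Q$ unless marked otherwise.

**Lemma A.2** *Suppose that $dQ_\theta/dP_\theta\le3$, that $D(\theta,X\mid U)<\infty$, and that*
$$D(\theta\mid X,U)+D(X\mid\theta,U)\le a$$
*for some $a\ge1$. Then $D(\theta,X\mid U)\le6\big(W(na)+na\big)$.*

*Proof.* First consider a Gaussian law $P_{AB}$ with canonical correlations at most $\rho$, and a law $Q_{AB}$ of finite divergence. Apply Lemma 3.4 to the marginal density ratios raised to the power $1/(1+\rho)$. The variational formula for relative entropy gives $D(A)+D(B)\le(1+\rho)D(A,B)$. By the chain rule,
$$D(A,B)\le\frac{D(A\mid B)+D(B\mid A)}{1-\rho}.\tag{A.2}$$

Now put $r=na$ and $\nu=1+2W(r)/r$. For each $i$ with $s_i>\nu$, let $Z_i$ be $\theta_i$ plus independent Gaussian noise, with variance chosen so that $\mathrm{Var}_P(\theta_i\mid Z_i)=\nu$. Use the same channel under $Q$. Then
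$$D(\theta,X\mid U)=D(Z\mid U)+D(\theta,X\mid Z,U).$$

For the first term, convexity and Lemma A.1(c) give
$$D(Z\mid U)\le\mathbb E_Q\mathrm{KL}(P_{Z|\theta}\|P_Z)\le3I_P(\theta;Z)=\tfrac32\sum_i\log_+(s_i/\nu)\le\tfrac32W(r).$$

For the second term, $(\theta,X)$ is Gaussian under $P$ given $Z$. Its squared canonical correlations are at most $\rho^2=n\nu/(1+n\nu)$, and $1/(1-\rho)\le2(1+n\nu)$. Moreover,
$$D(X\mid\theta,Z,U)=D(X\mid\theta,U),$$
$$D(\theta\mid X,Z,U)\le D(\theta,Z\mid X,U)=D(\theta\mid X,U).$$
Applying (A.2) for each value of $(Z,U)$ bounds the second term by $2(1+n\nu)a\le4r+4W(r)$. ∎

**Lemma A.3** *Let $L$ be a random nonempty compact interval with finitely many possible values. There are functions $y(L)\in L$ and $N(L)\in\{0,1,\dots\}$ with two properties.*

*(a) $\mathbb EN(L)\le H(y(L))/\log2$.*

*(b) If two possible values $L,L'$ intersect and $N(L)=N(L')$, then $y(L)=y(L')$.*

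*Proof.* Build a binary search tree. Its root is a left endpoint of some possible interval, chosen to be a median of the left endpoints. Intervals that contain the root stop there. Those entirely to its left have probability at most $1/2$, as do those entirely to its right. Recurse on these two conditional laws. Each node stops at least one interval, so the tree is finite, and its nodes are distinct points.

Let $y(L)$ be the node where $L$ stops and $N(L)$ its depth. A node of depth $N$ is reached with probability at most $2^{-N}$, which gives (a). Intersecting intervals follow the same path until one of them stops, which gives (b). ∎

## B Proof of Theorem 3.1

We bound the error averaged over the Poisson processes. Some fixed realization then does at least as well.

Fix an input $x$ and a block. By the mapping theorem, the costs form a rate-one Poisson process, and the locations $u$ are independent marks with density $g_x$. So the winner's location has law $\mathcal N(x_b,\sigma^2I)$, and the shortlist has expected length $1+(e^2-1)=e^2$.

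**The true class.** Let $x$ be the query and $x'$ the first support sample of its class. By Markov's inequality, the shortlists of $x'$ hold more than $100m$ labels with probability at most $e^2/100<0.074$.

In one block, let $u$ and $u'$ be the locations of the winners of $x$ and $x'$. Suppose that
$$g_x(u)\le e\,g_{x'}(u),\qquad g_{x'}(u')\le e\,g_x(u').\tag{B.1}$$
Then
$$\mathrm{cost}_{x'}(u)\le e\,\mathrm{cost}_x(u)\le e\,\mathrm{cost}_x(u')\le e^2\,\mathrm{cost}_{x'}(u'),$$
so the winner of $x$ is on the shortlist of $x'$.

Let $\Delta=x_b-x_b'\sim\mathcal N(0,2I)$. Given $x,x'$, each of the two log-ratios in (B.1) has law $\mathcal N\big(\|\Delta\|^2/(2\sigma^2),\|\Delta\|^2/\sigma^2\big)$. The chi-squared tail bound gives $\|\Delta\|^2\le4p+6\tau\le\sigma^2/(8\tau)$, except with probability $e^{-\tau}$. On that event, each log-ratio exceeds $1$ with probability at most $e^{-\tau}$.

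So (B.1) fails in some block with probability at most $3m/R\le0.006$. The true class therefore has score zero, except with probability $0.08<1/12$.

**A wrong class.** Now let $x'$ come from another class. Its score is negative unless every winner of $x$ is shortlisted by $x'$.

Fix $x,x'$ and a block. A point added at $(u,T)$ wins for $x$ with probability $\exp(-T/g_x(u))$. It is shortlisted by $x'$ with probability $\exp(-T/(e^2g_{x'}(u)))$. Both happen with at most the smaller probability. By the Mecke formula and integration over $T$, the winner of $x$ is shortlisted by $x'$ with probability at most
$$\int\min\{g_x,e^2g_{x'}\}\le e\int\sqrt{g_xg_{x'}}=e\exp\Big(-\frac{\|x_b-x_b'\|^2}{8\sigma^2}\Big).$$
The blocks are independent, and $x_i-x_i'\sim\mathcal N(0,2+2\lambda_i)$. Hence the wrong class has score zero with probability at most
$$\eta=e^m\prod_{i\le mp}\Big(1+\frac{\lambda_i}{2\sigma^2}\Big)^{-1/2}.\tag{B.2}$$
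The union bound proves (3.1).

**Choice of block size.** Let $W=W(R)$ and $p=\lceil W/m\rceil$, so that $mp\ge\lceil W\rceil$. If $W\ge R$, then $p\le2000W/R$. In that case $2\sigma^2\le C_1\tau^2\,W/(2R)$ for a universal $C_1\ge1$.

Suppose $W\ge C_1\tau^2R$. Use $\lambda_i\ge s_i$, Lemma A.1(b), and $\log(1+\xi/\kappa)\ge\kappa^{-1}\log(1+\xi)$ for $\kappa\ge1$. Then (3.1) is at least
$$\frac{W}{4C_1\tau^2}-\frac R{500}-2\ge\frac W{8C_1\tau^2}-2.$$

Otherwise use truncation and Theorem 3.6. If $s_R\ge1$, then $I_R\ge R\log2\ge cW/\tau^2$. If $s_R<1$, then $Rs_R\le I_R/\log2$, and Lemma A.1(a) gives $W\le3I_R$. ∎

## C Proof of Theorem 3.2

Take a scheme for $K$ classes with accuracy at least $3/4$. Approximate $\varphi$ pointwise by maps with finite range, keeping the scores unchanged. Correct classification is a strict inequality. So by Fatou's lemma we may assume that $\varphi$ has finite range and the accuracy is at least $0.7$. We absorb $V^{1/2}$ into $\varphi$, so that the query is $\theta_J+z$ as in (2.1).

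Let $\omega$ collect the support set and the randomness of the head. The regions
$$\mathcal C_k=\{v:\ f_k(v)>f_l(v)\text{ for all }l\ne k\}$$
are convex, disjoint and determined by $\omega$.

**Step 1: a change of measure.** Call $k$ *good* if $\Pr(\varphi(\theta_k+z)\in\mathcal C_k\mid\omega)\ge1/2$. Then $J$ is good with probability at least $0.4$. Under $Q$, draw $(\omega,J)$ conditioned on $J$ being good, and put $\theta=\theta_J$. The conditioning has density at most $3$, so
$$dQ_\theta/dP_\theta\le3,\qquad H(J\mid\omega)\ge\log K-\log3.\tag{C.1}$$

A *group* is a tuple of $R+1$ independent draws from $\mathcal N(\theta,I)$. Apply Lemma 3.3 to the law of $\varphi(\theta+z)$ conditioned on $\mathcal C_J$. We obtain a point $v^*=v^*(\omega,J)$ for which the following event has probability at least $e^{-\alpha}$, where $\alpha=(R+1)\log(2R+2)$:

> all images of the group lie in $\mathcal C_J$, and their convex hull contains $v^*$.

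The choice of $v^*$ can be made measurable, since only finitely many convex hulls occur.

Given $(\omega,J)$, draw groups $X_0,\dots,X_R$ independently, each conditioned on this event. Put $X=(X_0,\dots,X_R)$, which holds $n=(R+1)^2$ samples. Write $X_{-l}$ for $X$ without the group $X_l$.

**Step 2: nested convex sets.** For a set $A\subseteq\{0,\dots,R\}$, let $\mathrm{hull}(A)$ be the convex hull of the images of the groups in $A$. Define
$$B_j=\bigcap_{|A|=j+1}\mathrm{hull}(A)\quad(0\le j\le R),\qquad B_j^{-l}=\bigcap_{|A|=j,\ l\notin A}\mathrm{hull}(A)\quad(1\le j\le R).$$
Then $v^*\in B_0$ and $B_R\subseteq\mathcal C_J$. The set $B_j^{-l}$ depends only on $X_{-l}$, and
$$B_{j-1}\subseteq B_j^{-l}\subseteq B_j.\tag{C.2}$$
The first inclusion holds because $B_j^{-l}$ intersects fewer hulls. The second holds because every set of size $j+1$ contains a set of size $j$ that avoids $l$.

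**Step 3: selecting a point.** We choose $y_1,\dots,y_R$ in turn, as functions of $X$. Let $F_j=\{v:v_i=y_i\text{ for }i\le j\}$. We maintain $B_j\cap F_j\neq\emptyset$, which holds for $j=0$.

Given $y_{<j}$, let $L_j$ be the projection of $B_j\cap F_{j-1}$ onto coordinate $j$. It is a nonempty compact interval with finitely many possible values. Apply Lemma A.3 to its conditional law under $Q$ given $y_{<j}$. This yields $y_j\in L_j$ and a depth $N_j$, and it preserves the invariant.

At the end, $y\in B_R\subseteq\mathcal C_J$. So $J$ is a function of $(y,\omega)$. The entropy $h=H(y)$ is finite, and (C.1) gives
$$\log K\le h+\log3.\tag{C.3}$$

Fix $l$. By (C.2), $L_j$ contains the projection of $B_j^{-l}\cap F_{j-1}$. This projection is nonempty and is determined by $(X_{-l},y_{<j})$. By Lemma A.3(b), $y_j$ is therefore determined by $(X_{-l},y_{<j},N_j)$.

Lemma A.3(a) gives $\mathbb EN_j\le2h$. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. Hence
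$$H(y\mid X_{-l})\le\sum_{j=1}^RH(N_j)\le R\big(1+\log(1+2h)\big).\tag{C.4}$$

**Step 4: bounding the entropy.** We apply Lemma A.2 with $U=y$. Since $y$ is a function of $X$,
$$D(\theta\mid X,y)=D(\theta\mid X)\le D(\theta,X)\le\log3+(R+1)\alpha.$$

Under $P$ the groups are independent given $\theta$. Subadditivity of entropy for product measures [Boucheron et al., 2013, Chapter 4] gives
$$D(X\mid\theta,y)\le\sum_{l=0}^RD(X_l\mid X_{-l},\theta,y)=\sum_{l=0}^R\Big[D(X_l\mid X_{-l},\theta)+I(X_l;y\mid X_{-l},\theta)\Big].$$
Given $(X_{-l},\theta)$, the law of $X_l$ is a mixture over $(\omega,J)$ of laws with density at most $e^\alpha$ relative to $P_{X_l|\theta}$. So the first term in brackets is at most $\alpha$. The second is bounded by (C.4).

Thus Lemma A.2 applies with $a=CR^2\log(2R(1+h))$. Its finiteness assumption holds because $D(\theta,X\mid y)=D(\theta,X)+h$. We obtain
$$h\le6\big(W(na)+na\big)\le C\,G\log\big(2R(1+h)\big),$$
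where the last step uses $W(\kappa R^4)\le\kappa W(R^4)$ for $\kappa\ge1$. Since $R\le G$, this implies $h\le C\,G\log(2G)$. Now use (C.3). ∎

## D Proof of Theorem 3.5

**Upper bound.** As before, we may assume that $\varphi$ has finite range and the accuracy is at least $0.7$. We may also assume $K>10$.

Let $x$ be the query and $x'$ the support sample of its class. This pair is exchangeable. Let $\mu$ be the law of $\varphi(x)$, and let $\varrho(v)$ be the smallest radius of a closed ball around $v$ with $\mu$-mass at least $10/K$. The function $\varrho$ is $1$-Lipschitz.

If $\|\varphi(x)-\varphi(x')\|\ge\varrho(\varphi(x))$, a correct answer requires the other $K-1$ support points to miss that ball. This has probability at most $(1-10/K)^{K-1}\le e^{-9}$. By exchangeability, the event
$$E=\big\{\|\varphi(x)-\varphi(x')\|<\min\{\varrho(\varphi(x)),\varrho(\varphi(x'))\}\big\}$$
has probability at least $2(0.7-e^{-9})-1>1/3$. Let $Q$ be the law conditioned on $E$.

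Fix $\varepsilon>0$. Let $\zeta\in\mathbb R^R$ be independent with density proportional to $e^{-\|\zeta\|}$, so that $\mathbb E\|\zeta\|=R$. Define
$$j=\lfloor\log_2\varrho(\varphi(x))\rfloor,\qquad y=\varphi(x)+2^j\zeta/\varepsilon,\qquad U=(j,y).$$

On $E$ the two radii differ by less than a factor of two. So $x'$ leaves at most three possible values of $j$. Compare the law of $U$ given $x$ with the reference law that picks one of these values uniformly and centers $y$ at $\varphi(x')$. The log density ratio is at most $\log3+2\varepsilon$. Hence $I(U;x\mid x')\le\log3+2\varepsilon$.

Since $t=1$ and $\Sigma$ is invertible, $\theta=\theta_J$ is an invertible linear function of $x'$. Take $X=V^{-1/2}x$ and $n=1$. Then
$$D(\theta\mid X,U)=D(\theta\mid X)\le\log3,\qquad D(X\mid\theta,U)\le2\log3+2\varepsilon.$$
The total divergence is finite because $\varphi$ has finite range. So Lemma A.2 applies with $a=4+2\varepsilon$.

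To bound the divergence from below, let
$$A_U=\{v:\ \|v-y\|\le2^{j+1}R/\varepsilon,\ \varrho(v)\ge2^j\}.$$
By Markov's inequality, $Q(\varphi(x)\in A_U)\ge1/2$. A volume argument covers $A_U$ by at most $(1+8R/\varepsilon)^R$ balls of radius $2^{j-1}$ with centers in $A_U$. Each such ball has $\mu$-mass below $10/K$. Data processing gives
$$D(\theta,X\mid U)\ge\tfrac12\big[\log(K/10)-R\log(1+8R/\varepsilon)\big]-\log2.$$
Therefore
$$\log K\le\log40+R\log(1+8R/\varepsilon)+12\big(W(a)+a\big).$$

Take $\varepsilon=R/(1+s_R)$. The second term is at most $I_R+R\log9$. Subadditivity and Lemma A.1(a) give $W(a)\le4W(1)+I_R+2R$. Finally $a\le6R$, which proves the upper bound.

**Lower bound.** First project onto the top $R$ coordinates and use the Euclidean norm. The true class is at squared distance more than $24R$ with probability at most $1/12$. If $\Delta$ is the projected difference for a wrong class, then
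$$\Pr(\|\Delta\|^2\le24R)\le e^{12R}\,\mathbb Ee^{-\|\Delta\|^2/2}\le e^{12R-I_R/2}.$$
So $\mathrm{Cap}_{\rm nn}(R)\ge I_R/2-12R-2$. This suffices if $W(1)<1$.

If $W(1)\ge1$, use a single block of size at most $p=\lceil W(1)\rceil$, with $\sigma^2=200p$. Let $\varphi(x)\in\mathbb R$ be the label of the winner. A point added at $(u,T)$ wins for both $x$ and $x'$ with probability at least
$$\exp\Big(-\frac{T\int\max\{g_x,g_{x'}\}}{\min\{g_x(u),g_{x'}(u)\}}\Big).$$
By the Mecke formula, the winners agree with probability at least
$$\frac{\int\min\{g_x,g_{x'}\}}{\int\max\{g_x,g_{x'}\}}\ge1-2\,\mathrm{TV}(g_x,g_{x'})\ge1-\frac{2\|x_b-x_b'\|}{\sigma\sqrt{2\pi}}.$$
So for the true class they disagree with probability at most $2/\sqrt{200\pi}<1/12$.

For a wrong class they agree with probability at most (B.2) with $m=1$, since that bound holds for every $\sigma$. As $2\sigma^2\le1600\cdot W(1)/2$, Lemma A.1(b) gives $\mathrm{Cap}_{\rm nn}(R)\ge W(1)/6400-3$. Averaging the two lower bounds completes the proof. ∎

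## E Proof of Theorem 3.6

For the lower bound, choose the nearest $\theta_k$ in the top $R$ coordinates of (2.1). This is a linear head. Given the support set, a wrong class $k$ ties or wins with probability at most $\exp(-\|\theta_J-\theta_k\|^2/8)$, with the norm taken in those coordinates. The expectation is $\prod_{i\le R}(1+s_i/2)^{-1/2}\le e^{-I_R/4}$, and the union bound applies.

For the upper bound, a linear representation is equivalent to an orthogonal projection of $\theta_J+z$ onto at most $R$ dimensions. Eigenvalue interlacing gives $I(\theta_J;\varphi(x))\le I_R/2$, with information now computed under the original law. By Fano's inequality,
$$\tfrac34\log K-\log2\le I(J;\varphi(x)\mid\omega)\le I(\theta_J;\varphi(x))\le\tfrac12I_R.$$
Rearranging gives the claim. ∎
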